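\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textbf{(#1):}}}

\begin{document}

\begin{abstract}
Cooperative, competitive, cyclic, and symmetric neural networks have constrained dynamics, whatever their input. In this paper we prove a converse. For networks without self-connections, and for wirings that include the fully connected and the layered ones, every other nondegenerate network is universal. With its weights frozen, and driven by one scalar input, it memorizes any finite data set exactly and approximates any continuous function uniformly on compact sets, provided its width meets a bound that depends only on the input and output dimensions. We obtain this from two theorems. The first classifies the networks that are monotone with respect to some cone, convex or not. The second, valid for every weight matrix, shows that a network which is not monotone is universal. We also construct a fifth family of monotone networks on sparse graphs, which shows that some assumption on the wiring is necessary.
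\end{abstract}

\title[]{Universal approximation power of frozen neural networks\\via a classification of monotone networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Two questions have accompanied differential equation models of neural networks for decades. The first asks which weights constrain the dynamics. It has four classical answers: symmetric networks~\cite{CG,Ho}, cooperative and competitive networks~\cite{Hi,Sm}, and cyclic feedback networks~\cite{MS}. For the model studied below, each of these structures provides a cone that the difference of two trajectories can never leave.

The second question asks what a network can compute. Tabuada and Gharesifard~\cite{TG} modeled a deep residual network by $\dot x=s\Sigma(Wx+b)$ and regarded $(s,W,b)$ as the control. They proved controllability of finite ensembles and then used monotonicity to deduce uniform approximation. Their argument changes the weights from layer to layer, and it needs the negative of each vector field it uses.

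We freeze $W$ and set $s=1$, so that neither resource is available. The two questions then become one: monotonicity is the only obstruction to approximation by the flows of the network. For a large class of wirings, the four classical structures are the only sources of monotonicity.

\subsection{Related work}
Sontag and Sussmann~\cite{SS} proved that a recurrent network with constant weights and a generic exogenous input can steer any one state to any other. In~\cite{TG} this viewpoint is contrasted with the one in which the weights steer many states at once. Here we reach conclusions of the second kind with controls of the first kind.

Ensemble controllability and approximation by flows are studied in~\cite{AS,CLT,CLLS}. Duan and Cai~\cite{DC} showed that one nonlinear field suffices when all affine fields are available, and Cai and Tai~\cite{CT} characterized the nonlinear fields with this property. Marcotte and Bruna~\cite{MB} obtained interpolation from two frozen random attention blocks whose signs can be selected. These results use families of vector fields closed under negation. Agrachev and Kazandjian~\cite{AK} treat a divergence-free drift with additive controls on tori of dimension two and three. Networks with random weights and trained biases are known to be universal when their width is allowed to grow~\cite{Wi}. In our setting the width is fixed, time runs only forward, and the weights need not be generic.

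Monotonicity with respect to nonconvex cones is studied in~\cite{Sa}. Weiss and Margaliot~\cite{WM} determined the systems that preserve the particular cones defined by counting sign changes, whereas we allow every cone. We rely on the theory of semigroups of San Martin and Tonelli~\cite{ST}. It was used in~\cite{CCSV} to show that certain bilinear systems are controllable precisely when they have no invariant cone in any exterior power. Our classification decides when such a cone exists for the bilinear system of a network.

\subsection{Contributions}
The results are easiest to state for an invertible matrix $W$ with zero diagonal and nonzero off-diagonal entries. For such a matrix the following are equivalent:
\begin{enumerate}
\item $W$ is not cooperative, competitive, or symmetrizable;
\item the network is not monotone with respect to any cone;
\item any two samples can be memorized by choosing the biases;
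\item any finite number of samples can be memorized by choosing one scalar input;
\item the flows generated by one scalar input approximate every diffeomorphism with Jacobian determinant one (every symplectic diffeomorphism, if $W$ is Hamiltonian in the sense of Section~\ref{sec:problem}).
\end{enumerate}
Theorem~\ref{thm:class} and Corollary~\ref{cor:complete} give the classification for much more general wirings. Theorems~\ref{thm:approx} and~\ref{thm:memory} settle approximation and memorization for every matrix $W$, self-connections included. In particular, $2n$ neurons with frozen weights and one scalar input approximate any continuous map $\R^n\to\R^n$, where~\cite{TG} uses $2n+1$ neurons with controlled weights. The width $2n$ was known for unconstrained vector fields~\cite{Zh}.

The explicit classification does not cover every sparse wiring, and Proposition~\ref{prop:fifth} shows that new monotone networks do occur among those it leaves open. We give no bounds on the duration or amplitude of the inputs.

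\section{Control-theoretic view of frozen networks}

\subsection{From residual networks to driven recurrent networks}
Let $n\ge2$ and $\Sigma(x)=(\sigma(x_1),\dots,\sigma(x_n))$. A residual network whose layers share the matrix $W\in\R^{n\times n}$ iterates the maps $x\mapsto x+h\Sigma(Wx+b)$, where only the bias $b$ depends on the layer. This is the Euler scheme for
\begin{equation}\label{eq:bias}
\dot x=\Sigma(Wx+b(t)).
\end{equation}
Our positive results only require the bias to move along a fixed line:
\begin{equation}\label{eq:scalar}
\dot x=\Sigma(Wx+u(t)q),\qquad u(t)\in\R,
\end{equation}
where $q\in\R^n$ is also frozen. Inputs are piecewise constant. A \emph{flow} is the map $x(0)\mapsto x(\tau)$ defined by an input of some duration $\tau\ge0$. The Euler scheme converges uniformly on compact sets, so our approximation results hold for sufficiently deep residual networks.

\subsection{Differences of trajectories}
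Let $w_i^\top$ be the $i$th row of $W$, let $e_i$ be the $i$th standard basis vector, and put $N_i=e_iw_i^\top$. If $\sigma$ is Lipschitz and nondecreasing, the difference $v$ of two solutions of~\eqref{eq:bias} with the same input satisfies
\begin{equation}\label{eq:linear}
\dot v=D(t)Wv=\sum_i d_i(t)N_iv,
\end{equation}
where $D=\operatorname{diag}(d_i)$ is nonnegative, bounded, and measurable. We denote by $S$ the semigroup generated by the matrices $e^{tN_i}$ with $t\ge0$. Approximating the $d_i$ by step functions and using the Lie--Trotter formula, we obtain
\begin{equation}\label{eq:difference}
\phi(x)-\phi(y)\in\overline S\,(x-y)
\end{equation}
for every flow $\phi$ of~\eqref{eq:bias}. Note that $e^{tN_i}=I+tN_i$ when $W_{ii}=0$.

\section{Problem formulation}\label{sec:problem}

Throughout the paper, $\sigma$ is a \emph{sigmoid}: a Lipschitz nondecreasing function with limits $\pm1$ at $\pm\infty$. We write $\R^+=(0,\infty)$.

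\begin{definition}\longthmtitle{Monotone networks}
A nontrivial cone is a closed set $K\subsetneq\R^n$, not necessarily convex, that contains a nonzero vector and satisfies $\R^+K=K$. The matrix $W$ is monotone if there is a nontrivial cone $K$ such that every flow $\phi$ of~\eqref{eq:bias} satisfies
\[
x-y\in K\implies\phi(x)-\phi(y)\in K.
\]
\end{definition}

The notion used in~\cite{TG} corresponds to the positive orthant. By Proposition~\ref{prop:alternative} below, monotonicity does not depend on $\sigma$.

\begin{definition}\longthmtitle{Separating vectors}
The vector $q$ is separating if its entries are nonzero and $(W\ell)_i/q_i\ne(W\ell)_j/q_j$ whenever $\ell\in\{-1,0,1\}^n$, $(W\ell)_i\ne0$, and $j\ne i$.
\end{definition}

For every $W$, this condition excludes only finitely many hyperplanes. \emph{We assume from now on that $q$ is separating.}

The \emph{graph} of $W$ has an edge $j\to i$ when $i\ne j$ and $W_{ij}\ne0$. The edge is \emph{reciprocal} if also $W_{ji}\ne0$. We call $W$ \emph{nondegenerate} if it is invertible and its graph is strongly connected. A nondegenerate $W$ is \emph{Hamiltonian} if $CW$ is skew-symmetric for an invertible diagonal matrix $C$, which is then unique up to a scalar. To a nondegenerate $W$ we attach the connected group
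\[
G=\begin{cases}
\GL_n^+(\R)&\text{if some }W_{ii}\ne0,\\
\text{the symplectic group of }CW&\text{if $W$ is Hamiltonian},\\
\SL_n(\R)&\text{otherwise},
\end{cases}
\]
its Lie algebra $\mathfrak g$, and the group $\cG$ of smooth diffeomorphisms $f$ of $\R^n$ with $Df(x)\in G$ for all $x$. The matrices $N_i$ generate $\mathfrak g$ by Lemma~\ref{lem:lie}. For smooth $\sigma$ all flows therefore lie in $\cG$, which makes $\cG$ the natural class of targets.

\begin{problem}\longthmtitle{Classification}\label{p1}
Which matrices $W$ are monotone?
\end{problem}

\begin{problem}\longthmtitle{Universal approximation}\label{p2}
For which $W$ is every $f\in\cG$ a limit of flows, uniformly on compact sets?
\end{problem}

Let $M_d$ be the set of $d$-tuples of distinct points of $\R^n$. A system is \emph{controllable on $M_d$} if any tuple in $M_d$ is mapped to any other by one of its flows.

\begin{problem}\longthmtitle{Memorization}\label{p3}
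For which $W$ is~\eqref{eq:scalar} controllable on $M_d$ for every $d$?
\end{problem}

\section{Controllability capabilities of frozen networks}

In this section we address Problem~\ref{p1}, which turns out to be a controllability problem for~\eqref{eq:linear}.

\begin{definition}\longthmtitle{Classical networks}
A matrix $W$ with zero diagonal is:
\begin{itemize}
\item cooperative if there are signs $\epsilon_i\in\{\pm1\}$ with $\epsilon_i\epsilon_jW_{ij}\ge0$ for all $i,j$;
\item competitive if $-W$ is cooperative;
\item cyclic if $W_{ij}W_{ji}\ge0$ for all $i,j$ and, after renumbering, $W_{ij}=0$ unless $i-j\equiv\pm1\pmod n$;
\item symmetrizable if $CW$ is symmetric for a positive diagonal matrix $C$.
\end{itemize}
It is classical if it is degenerate or belongs to one of these four classes.
\end{definition}

A directed cycle $i_1\to\dots\to i_r\to i_{r+1}=i_1$ through distinct vertices has forward and backward gains
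\[
\gamma^+=\prod_{s=1}^r W_{i_{s+1}i_s}\ne0,\qquad \gamma^-=\prod_{s=1}^r W_{i_si_{s+1}}.
\]
It is \emph{balanced} if $\gamma^+=\gamma^-$. It is a \emph{ring} if $r\ge3$ and no edge joins two of its nonconsecutive vertices.

For even $r$, let $m_1$ and $m_2$ be the products of $W_{i_si_{s+1}}W_{i_{s+1}i_s}$ over odd and over even $s$, respectively. Then $m_1m_2=\gamma^+\gamma^-$. A ring is \emph{dimerized} if $r$ is even and
\[
\max\{m_1,m_2\}\ge\max\{|\gamma^+|,|\gamma^-|\}.
\]
It is \emph{braced} if $r=4$ and it lies in an induced complete bipartite subgraph $K_{2,3}$ whose edges are all reciprocal.

\begin{theorem}\longthmtitle{Classification of monotone networks}\label{thm:class}
Let $W$ have zero diagonal.
\begin{enumerate}[(a)]
\item If $W$ is classical, then it is monotone.
\item If $W$ is monotone and not classical, then $W_{ij}W_{ji}\ge0$ for all $i,j$, there is an unbalanced ring, and every unbalanced ring is dimerized and not braced.
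\end{enumerate}
\end{theorem}

\begin{corollary}\longthmtitle{Completeness of the classical list}\label{cor:complete}
Let $W$ have zero diagonal, and suppose its graph satisfies one of the following:
\begin{enumerate}[(i)]
\item every ring is braced or has odd length;
\item no edge is reciprocal;
\item every edge is reciprocal, and the odd rings and braced rings together span the real cycle space of the underlying undirected graph.
\end{enumerate}
Then $W$ is monotone if and only if it is classical.
\end{corollary}
\begin{proof}
Each condition rules out the conclusion of Theorem~\ref{thm:class}(b). This is immediate for (i). Under (ii), $m_1=m_2=0$ for every even ring. Under (iii), the antisymmetric edge function $\log(W_{ij}/W_{ji})$ would sum to zero on a spanning set of cycles, so every ring would be balanced.
\end{proof}

Fully connected networks satisfy (i), since their rings are triangles. So do layered networks with at least three neurons per layer and complete reciprocal connections between consecutive layers. Indeed, a vertex in the highest layer visited by a ring has both its ring neighbors in the layer below. These two have identical neighborhoods, so the ring has length four, and a third neuron of their layer braces it. A rectangular pixel grid with $3\times3$ neighborhoods satisfies (iii), since triangles span its cycle space.

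\subsection{Reduction to a linear problem}
We use the saturation technique of geometric control~\cite{Ju}. Let $\cQ$ be a semigroup of continuous maps $\R^n\to\R^n$ that contains the identity and is closed under locally uniform convergence. A locally Lipschitz vector field $Z$ is \emph{available in $\cQ$} if, for each $t\ge0$, its time-$t$ map is a uniform limit of elements of $\cQ$ on every compact set where it is defined. The following facts are standard; see, e.g., \cite[Lemma~3.3]{CT} for the first two.
\begin{enumerate}[(S1)]
\item Available fields form a convex cone. A locally Lipschitz field that is a locally uniform limit of available fields is available.
\item If $g$ is affine and $g,g^{-1}\in\cQ$, then $g$ pushes available fields forward to available fields.
\item If a smooth isotopy $f_t$, $t\in[0,1]$, starts at the identity and its generating field is available at each time, then $f_1\in\cQ$.
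\end{enumerate}
They follow from the Lie--Trotter formula and Gronwall's inequality, by a change of variables, and by freezing the field on short intervals, respectively.

We write $\cP$ for the closure of the set of flows of~\eqref{eq:scalar}. As in~\cite{SS}, large inputs will be used to saturate neurons.

\begin{lemma}\longthmtitle{One input addresses every neuron}\label{lem:isolate}
Let $W$ be nondegenerate. All constant fields and all fields $\sigma(w_i^\top x+c)e_i$, $c\in\R$, are available in $\cP$. Moreover, $S\subset\cP$.
\end{lemma}
\begin{proof}
Let $L$ be the subspace of vectors $\ell$ for which both constant fields $\pm\ell$ are available. Letting $u\to\pm\infty$ gives $\sgn q\in L$.

Take $\ell\in L\cap\{-1,0,1\}^n$ and $i$ with $(W\ell)_i\ne0$. By (S2), the field $\Sigma(Wx+RW\ell+uq)$ is available for all $R,u\in\R$. For $u=(c-R(W\ell)_i)/q_i$, the argument of its $j$th component is
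\begin{equation}\label{eq:argument}
w_j^\top x+\frac{cq_j}{q_i}+Rq_j\Big(\frac{(W\ell)_j}{q_j}-\frac{(W\ell)_i}{q_i}\Big).
\end{equation}
The coefficient of $R$ is nonzero for $j\ne i$. As $R\to\pm\infty$ we therefore obtain the available fields $\sigma(w_i^\top x+c)e_i\pm\eta$, with $\eta$ constant. Their average is available, and letting $c\to\pm\infty$ gives $e_i\in L$.

Since $W$ is invertible, this argument applies to $\ell=\sgn q$ and some $i$. It then applies to $\ell=e_i$ and every $j$ with $W_{ji}\ne0$. By strong connectivity it reaches every index.

Finally, as $R\to\infty$,
\[
\frac12\int_{-R}^R\big(\sigma(z+c)-\sigma(c)\big)\,dc=\frac12\int_R^{R+z}\sigma-\frac12\int_{-R}^{-R+z}\sigma\longrightarrow z
\]
locally uniformly in $z$. By (S1), the linear field $N_ix$ is available.
\end{proof}

A \emph{proper cone} in a vector space is a closed convex cone that has nonempty interior and contains no line.

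\begin{proposition}\longthmtitle{The linear alternative}\label{prop:alternative}
A matrix $W$ is monotone if and only if $S$ leaves a nontrivial cone invariant. Degenerate matrices are monotone. For nondegenerate $W$, the following hold.
\begin{enumerate}[(a)]
\item $W$ is not monotone if and only if $\R^+S=\R^+G$.
\item If $W$ is monotone, then either it is Hamiltonian and symmetrizable, or $S$ leaves invariant a proper cone $\cK\subset\Lambda^k\R^n$ for some $1\le k\le n-1$.
\end{enumerate}
\end{proposition}
\begin{proof}
An invariant nontrivial cone gives monotonicity by~\eqref{eq:difference}. If $W$ is singular, a line in its kernel is invariant. If its graph is not strongly connected, a proper nonzero coordinate subspace is invariant. For nondegenerate $W$, monotonicity gives an invariant cone because $S\subset\cP$.

The group $G$ is transitive on $\R^n\setminus\{0\}$, so $\R^+S=\R^+G$ excludes monotonicity.

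Suppose $G\supset\SL_n(\R)$. By Lemma~\ref{lem:lie} and the accessibility theorem~\cite[Chapter~3]{Ju}, $S$ has nonempty interior in $G$. If $\R^+S\ne\GL_n^+(\R)$, then Lemma~\ref{lem:semigroup} applied to $\R^+S$ provides both a nontrivial invariant cone and the cone $\cK$.

Suppose now that $CW$ is skew-symmetric, so that all edges are reciprocal. If $W_{ij}W_{ji}\ge0$ for all $i,j$, then $A=|C|W$ is symmetric. Along~\eqref{eq:linear},
\begin{equation}\label{eq:quadratic}
\frac{d}{dt}\,v^\top Av=2(Wv)^\top|C|D\,(Wv)\ge0.
\end{equation}
Since $A$ is nonzero and has zero diagonal, it is indefinite. Thus $\{v^\top Av\ge0\}$ is a nontrivial invariant cone.

Otherwise $W_{ij}W_{ji}<0$ for some pair, and we show that $S=G$. For any edge $ij$ and any $s,t$ with $stW_{ij}W_{ji}=-1$,
\[
\big((I+sN_i)(I+tN_j)\big)^6=I.
\]
Indeed, the product has trace and determinant $1$ on $\operatorname{span}\{e_i,e_j\}$ and fixes the complement $\ker w_i^\top\cap\ker w_j^\top$. For the negative pair we can take $s,t>0$, so $I+sN_i\in S$ for every real $s$. The same identity passes this property from any vertex to its neighbors. Hence $S$ is a group, and $S=G$ by Lemma~\ref{lem:lie}.
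\end{proof}

\subsection{Proof of the classification}
If a linear map preserves a proper cone, its spectral radius is one of its eigenvalues~\cite{Bi}. Applied to $\Lambda^kg$, this gives the following test.

\medskip
\noindent\textbf{Sign test.} \emph{Suppose $S$ preserves a proper cone in $\Lambda^k\R^n$. Let $g\in S$ have $p$ eigenvalues of modulus greater than one and $z$ eigenvalues equal to one, all others having modulus less than one. If $p\le k\le p+z$, then the product of the first $p$ eigenvalues is positive.}
\medskip

Indeed, every eigenvalue of $\Lambda^kg$ of maximal modulus equals that product. Our first application allows any diagonal.

\begin{lemma}\longthmtitle{One negative pair suffices}\label{lem:pair}
If $W$ is nondegenerate and $W_{ij}W_{ji}<-|W_{ii}W_{jj}|$ for some $i\ne j$, then $W$ is not monotone.
\end{lemma}
\begin{proof}
We have $e^{tN_i}=I+\tau_iN_i$ with $\tau_i=\int_0^te^{sW_{ii}}\,ds$. The matrix $g=e^{tN_i}e^{tN_j}$ preserves $\operatorname{span}\{e_i,e_j\}$ and acts trivially on the quotient. Its characteristic polynomial $\chi$ on this plane satisfies $\chi(0)>0$ and
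\[
\frac{\chi(-1)}{\tau_i\tau_j}=\Big(\frac2{\tau_i}+W_{ii}\Big)\Big(\frac2{\tau_j}+W_{jj}\Big)+W_{ij}W_{ji}\longrightarrow|W_{ii}W_{jj}|+W_{ij}W_{ji}<0
\]
as $t\to\infty$. For large $t$ its roots satisfy $\lambda<-1<\mu<0$, so the sign test fails for every $1\le k\le n-1$. Since $W$ is not symmetrizable, the claim follows from Proposition~\ref{prop:alternative}(b).
\end{proof}

In the next two lemmas, $W$ is nondegenerate with zero diagonal, $W_{ij}W_{ji}\ge0$ for all $i,j$, and $S$ preserves a proper cone $\cK\subset\Lambda^k\R^n$ with $2\le k\le n-2$. The first lemma rests on the observation that the order in which the neurons of a ring are updated prescribes the number of unstable eigenvalues.

\begin{lemma}\longthmtitle{Unbalanced rings}\label{lem:ring}
Every unbalanced ring of length $r<n$ is dimerized.
\end{lemma}
\begin{proof}
Suppose not. Since $\gamma^+\gamma^-\ge0$, we can orient the ring so that $|\gamma^+|>|\gamma^-|$. Number its vertices $1\to2\to\dots\to r\to1$. Given $a\in\{1,\dots,r-1\}$, let $g$ be obtained by applying the maps $I+tN_i$ in the order
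\[
1,\ 2,\ \dots,\ a,\ r,\ r-1,\ \dots,\ a+1.
\]
Write the $r\times r$ block of $W$ on the ring as $L+U$, where $L$ contains the entries $W_{ij}$ for which $j$ precedes $i$. Exactly $a$ of the forward positions and $r-a$ of the backward positions belong to $L$.

The matrix $g$ acts on $\R^r$ as $(I-tL)^{-1}(I+tU)$ and trivially on $\R^n/\R^r$. Since $\det(I-tL)=1$, its characteristic polynomial on $\R^r$ is
\[
\chi(\lambda)=\det\big((\lambda-1)I-t(\lambda L+U)\big).
\]
As $t\to\infty$, the polynomial $t^{-r}\chi$ converges to $\det(-\lambda L-U)$. The only permutations contributing to this determinant are the two $r$-cycles and, for even $r$, the two perfect matchings. Using $m_1m_2=\gamma^+\gamma^-$, we find $\det(-\lambda L-U)=-\gamma^+\lambda^aR(\lambda)$, where
\[
R(\lambda)=\begin{cases}
1+\dfrac{\gamma^-}{\gamma^+}\lambda^{r-2a}&\text{for odd }r,\\[2mm]
\displaystyle\prod_{s=1}^2\Big(1-(-1)^{r/2}\frac{m_s}{\gamma^+}\lambda^{r/2-a}\Big)&\text{for even }r.
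\end{cases}
\]
By assumption, each factor of $R$ has positive real part on the unit circle. Rouch\'e's theorem shows that, for large $t$, $\chi$ has $a$ roots inside the circle and $p=r-a$ roots outside. The product of the outer roots has the sign of $(-1)^r\chi(-1)$, since both signs record the parity of the number of real roots below $-1$. As $R(-1)>0$, this sign is $(-1)^{p+1}\sgn\gamma^+$.

The sign test, with $z=n-r$, applies to every integer $p$ with
\[
\max\{1,k-n+r\}\le p\le\min\{k,r-1\}.
\]
The endpoints differ by $\min\{k-1,\ r-2,\ n-r,\ n-k-1\}\ge1$. The test thus applies to two consecutive values of $p$, and it fails for one of them.
\end{proof}

The second lemma finds a group of symmetries of a section of $\cK$, even though $S$ is only a semigroup.

\begin{lemma}\longthmtitle{Braced rings}\label{lem:braced}
Every braced ring is balanced.
\end{lemma}
\begin{proof}
For a linear map $X$, let $\hat X$ be the derivation it induces on an exterior power. If $X$ has rank at most one, then $\Lambda^k(I+tX)=I+t\hat X$. Letting $t\to\infty$ gives $\hat N_i\cK\subset\cK$.

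Put $H_i=\ker w_i^\top$ and $V_i=H_i/\R e_i$. The image of $\hat N_i$ is $e_i\wedge\Lambda^{k-1}H_i\cong\Lambda^{k-1}V_i$. Its intersection $\cK_i$ with $\cK$ contains $\hat N_i\cK$, so $\cK_i$ is a proper cone in $\Lambda^{k-1}V_i$.

For a reciprocal edge, the map $P_{ji}v=v-(w_j^\top v/W_{ji})e_i$ sends $H_i$ into $H_i\cap H_j$. It induces an isomorphism $V_i\to V_j$ whose inverse is induced by $P_{ij}$. For $v_1,\dots,v_{k-1}\in H_i$,
\[
\hat N_j(e_i\wedge v_1\wedge\dots\wedge v_{k-1})=W_{ji}\,e_j\wedge P_{ji}v_1\wedge\dots\wedge P_{ji}v_{k-1}.
\]
Closed walks from vertex $1$ along reciprocal edges therefore define a group $\Gamma\subset\GL(V_1)$ that maps $\cK_1$ onto $\pm\cK_1$. Its commutator subgroup $\Gamma'$ preserves $\cK_1$.

Let the two sides of the subgraph $K_{2,3}$ be $\{1,2\}$ and $\{3,4,5\}$, and suppose the ring $1\to3\to2\to4\to1$ is unbalanced. For $j=3,4,5$, set
\[
\eta_j=\frac{w_j^\top}{W_{j1}},\qquad f_j=\frac{e_j}{W_{1j}},\qquad a_j=\frac{W_{j2}}{W_{j1}},\qquad b_j=\frac{W_{2j}}{W_{1j}}.
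\]
Being unbalanced means that $\rho=a_3/a_4$ and $\rho'=b_3/b_4$ are different. Composing the four maps along $1\to3\to2\to l\to1$, for $l=4,5$, gives $h_l=I+A_l+A_l'\in\Gamma$, where
\[
A_l=a_l^{-1}e_2(\eta_3-\eta_l),\qquad A_l'=b_3^{-1}(f_l-f_3)w_2^\top .
\]
Every product of a primed and an unprimed matrix vanishes. Since the rows of $W$ are independent, $A_4,A_5$ are linearly independent on $V_1$, and so are $A_4',A_5'$.

We have $A_4A_5=(\rho-1)A_5$ and $A_5A_4\in\R A_4$, so $A_4$ and $A_5$ do not commute if $\rho\ne1$. Likewise $A_5'A_4'=(1/\rho'-1)A_5'$ and $A_4'A_5'\in\R A_4'$, so $A_4'$ and $A_5'$ do not commute if $\rho'\ne1$. The group commutator of $h_4$ and $h_5$ is therefore $I+X+Y$, where
\[
X=e_2\eta,\qquad Y=fw_2^\top,\qquad \eta\in\operatorname{span}\{\eta_j\},\qquad f\in\operatorname{span}\{f_j\},
\]
and $X,Y$ are not both zero. Each of $I+X$ and $I+Y$ is a commutator and so has determinant one. Hence $\eta e_2=w_2^\top f=0$, which gives
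\[
X^2=Y^2=XY=YX=0,\qquad h_4Xh_4^{-1}=\rho X,\qquad h_4Yh_4^{-1}=\rho'Y.
\]

It follows that $\Gamma'$ contains $(I+sX)(I+tY)$ for all $(s,t)$ in the rank-two lattice spanned by $(1,1)$ and $(\rho,\rho')$. Thus $I+s\hat X+t\hat Y+st\hat X\hat Y$ preserves $\cK_1$. Taking large multiples of $(s,t)$ shows that $st\hat X\hat Y$ preserves $\cK_1$. The product $st$ takes both signs on the lattice and $\cK_1$ is proper, so $\hat X\hat Y=0$.

The same reasoning now gives $s\hat X+t\hat Y=0$ on the lattice, hence $\hat X=\hat Y=0$. But a rank-one map acts nontrivially on $\Lambda^{k-1}V_1$, since $1\le k-1<\dim V_1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
(a) By Proposition~\ref{prop:alternative}, it suffices to find a nontrivial $S$-invariant cone for each of the four classes. If $W$ is cooperative, an orthant is invariant. If $W$ is competitive, $S^{-1}$ preserves an orthant, so $S$ preserves the closure of its complement. If $W$ is symmetrizable and nonzero, use~\eqref{eq:quadratic}.

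Let $W$ be cyclic and not cooperative, so that $n\ge3$. After changing signs of coordinates, $W_{1n},W_{n1}\le0$ and all other entries are nonnegative. Following~\cite{MS}, count the sign changes of the cyclic sequence $(v_1,\dots,v_n,-v_1,\dots,-v_n)$, omitting zeros. The map $I+tN_i$ modifies two entries, adding to each a nonnegative combination of its neighbors. A modified entry is zero, keeps its sign, or takes the sign of a neighbor, so the count cannot increase. The vectors with count at most two form a closed invariant cone, which contains $e_1$ but not $e_1-e_2+e_3$.

(b) Lemma~\ref{lem:pair} gives $W_{ij}W_{ji}\ge0$, and Proposition~\ref{prop:alternative}(b) gives an invariant proper cone $\cK\subset\Lambda^k\R^n$.

Suppose $k=1$. Letting $t\to\infty$ in $I+tN_i$ gives $(w_i^\top v)e_i\in\cK$ for all $v\in\cK$. As $\cK$ is proper, there is a sign $\epsilon_i$ with $\epsilon_iw_i^\top\ge0$ on $\cK$ and $\epsilon_ie_i\in\cK$. Thus $\epsilon_i\epsilon_jW_{ij}\ge0$, and $W$ is cooperative.

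Suppose $k=n-1$. The action of $I+tN_i$ on $\Lambda^{n-1}\R^n\cong\R^n$ is its inverse transpose $I-tw_ie_i^\top$. The same argument gives signs with $\epsilon_iv_i\ge0$ on $\cK$ and $-\epsilon_iw_i\in\cK$, so $W$ is competitive.

Hence $2\le k\le n-2$. No ring has length $n$, because $W$ is not cyclic. By Lemmas~\ref{lem:ring} and~\ref{lem:braced}, every unbalanced ring is dimerized and not braced.

Finally, suppose every ring is balanced. We show by induction on the length that every cycle is balanced, the case of length two being trivial. A longer cycle that is not a ring has an edge $i\to j$ between nonconsecutive vertices. This edge and the arc from $j$ to $i$ form a shorter cycle. That cycle is balanced, so $j\to i$ is an edge as well, and it forms a second shorter cycle with the arc from $i$ to $j$. Multiplying the two balance equations and canceling $W_{ij}W_{ji}$ completes the induction.

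Every edge lies on a cycle, so every edge is reciprocal. The positive ratios $W_{ij}/W_{ji}$ have product one around every cycle, and hence have the form $c_j/c_i$ with $c_i>0$. Then $W$ is symmetrizable, a contradiction.
\end{proof}

The situation in Theorem~\ref{thm:class}(b) does occur. For $\theta>1$, write $z^{[\theta]}=\sgn(z)|z|^\theta$, and apply this entrywise to matrices.

\begin{proposition}\longthmtitle{A fifth family}\label{prop:fifth}
Let $B\ne0$ have at most two nonzero entries in each row. Then
\[
W=\begin{bmatrix}0&B\\(B^{[\theta]})^\top&0\end{bmatrix}
\]
is monotone. This family contains matrices that are not classical.
\end{proposition}
\begin{proof}
Write $v=(x,y)$ and put $V(v)=\sum_{i,j}x_i(B_{ij}y_j)^{[\theta]}$. Since $a^{[\theta]}+b^{[\theta]}$ has the sign of $a+b$, the derivative $\partial V/\partial x_i$ has the sign of $(By)_i$. Also,
\[
\partial V/\partial y_j=\theta|y_j|^{\theta-1}\big((B^{[\theta]})^\top x\big)_j.
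\]
Thus $V$ is nondecreasing along~\eqref{eq:linear}, and $\{V\ge0\}$ is a nontrivial invariant cone.

Take $\theta=3$ and let $B$ have rows $(1,1,0)$, $(-1,2,0)$, $(0,1,1)$. Then $W$ is nondegenerate. It has a ring of length four with gains $-2$ and $-8$, so it is not cooperative, competitive, or symmetrizable. The neuron $y_2$ has three neighbors, so $W$ is not cyclic.
\end{proof}

\section{Approximation capabilities of frozen networks}

\subsection{Universal approximation results}
We turn to Problems~\ref{p2} and~\ref{p3}, with $W$ now arbitrary. We single out the following condition.
\begin{equation}\label{eq:D}
\text{The diagonal of $W$ vanishes or has entries of both signs.}\tag{D}
\end{equation}
If (D) fails, the divergence of~\eqref{eq:bias} has a fixed sign. We compensate for this with scalar gains at the input and output.

\begin{theorem}\longthmtitle{Monotone or universal}\label{thm:approx}
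Suppose $W$ is not monotone. For every $f\in\cG$, compact $E\subset\R^n$, and $\varepsilon>0$, there are gains $\alpha,\beta>0$ and a flow $\phi$ of~\eqref{eq:scalar} such that
\[
\Vert f-\beta\,\phi(\alpha\,\cdot)\Vert_{L^\infty(E)}\le\varepsilon.
\]
Under \textup{(D)} one can take $\alpha=\beta=1$.
\end{theorem}

The hypothesis is necessary. If $W$ is monotone with cone $K$ and $v\in K\setminus\{0\}$, then no map with $f(v)-f(0)\notin K$ can be approximated in this way on $\{0,v\}$, even with arbitrary biases.

\begin{corollary}\longthmtitle{Universal approximation of continuous functions}\label{cor:continuous}
Suppose $W$ is not monotone and $n\ge n_1+n_2$. If $W$ is Hamiltonian and $n>2$, suppose $n\ge2(n_1+n_2)$. For every continuous $f:\R^{n_1}\to\R^{n_2}$, compact $E\subset\R^{n_1}$, and $\varepsilon>0$, there are a linear injection $\iota:\R^{n_1}\to\R^n$, a linear surjection $\pi:\R^n\to\R^{n_2}$, and a flow $\phi$ of~\eqref{eq:scalar} with
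\[
\Vert f-\pi\circ\phi\circ\iota\Vert_{L^\infty(E)}\le\varepsilon.
\]
Under \textup{(D)}, only the input $u$ and its duration depend on $f$, $E$, and $\varepsilon$.
\end{corollary}

\begin{theorem}\longthmtitle{Two samples decide memorization}\label{thm:memory}
The following are equivalent:
\begin{enumerate}[(i)]
\item system~\eqref{eq:bias} is controllable on $M_2$;
\item system~\eqref{eq:scalar} is controllable on $M_d$ for every $d$;
\item $W$ is not monotone, and both $S$ and $S^{-1}$ are unbounded.
\end{enumerate}
Under \textup{(D)}, they hold if and only if $W$ is not monotone.
\end{theorem}

\begin{corollary}\longthmtitle{Random weights}\label{cor:random}
Draw weights independently from a symmetric law with a density.
\begin{enumerate}[(a)]
\item If $n\ge3$ and the diagonal is set to zero, then $W$ is monotone with probability exactly $2^{-n(n-2)}$.
\item If all $n^2$ entries are drawn, then with probability at least $1-(3/4)^{\lfloor n/2\rfloor}-2^{1-n}$ the flows of~\eqref{eq:scalar} approximate every smooth orientation-preserving diffeomorphism of $\R^n$ uniformly on compact sets.
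\end{enumerate}
\end{corollary}

\subsection{Technical proofs}
We begin by determining which dilations belong to $S$.

\begin{lemma}\longthmtitle{Dilations}\label{lem:dilation}
Suppose $W$ is not monotone. If some $W_{ii}>0$, then $cI\in S$ for all sufficiently large $c$. If some $W_{ii}<0$, then $cI\in S$ for all sufficiently small $c>0$. Under \textup{(D)}, $S=G$.
\end{lemma}
\begin{proof}
If $W_{ii}\ne0$, then $N_i$ is diagonalizable of rank one. Choose $h_1,\dots,h_n\in\GL_n^+(\R)$ with $h_jN_ih_j^{-1}=W_{ii}e_je_j^\top$. Then
\[
\prod_{j=1}^nh_je^{tN_i}h_j^{-1}=e^{tW_{ii}}I.
\]
By Proposition~\ref{prop:alternative}(a), positive multiples of the matrices $h_j^{\pm1}$ lie in $S$. Hence $c_0e^{tW_{ii}}I\in S$ for a fixed $c_0>0$ and all $t\ge0$, which proves the first two claims.

If the diagonal has both signs, $S$ contains all positive scalars, so $S=\R^+S=G$. If the diagonal vanishes, all elements of $G$ have determinant one, and $\R^+S=\R^+G$ gives $S=G$.
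\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Under (D), put $\cQ=\cP$. Otherwise, put
\[
\cP_\alpha=\{\alpha^{-1}\phi(\alpha\,\cdot):\phi\in\cP\},
\]
and let $\cP_\infty$ consist of the locally uniform limits, as $\alpha\to\infty$, of families $\psi_\alpha\in\cP_\alpha$ indexed by all $\alpha>0$. This is a closed semigroup. It contains $S$ and the translations, and it is invariant under conjugation by dilations. The closure $\cQ$ of $\R^+\cP_\infty$ is therefore a semigroup as well.

In both cases $\cQ$ contains $G$ and the translations, by Proposition~\ref{prop:alternative} and Lemmas~\ref{lem:isolate} and~\ref{lem:dilation}. It suffices to prove that $\cG\subset\cQ$.

\smallskip
\textbf{Step 1:} \emph{If $\gamma$ is smooth and $\gamma'\ge0$ has compact support, then $\gamma(w_i^\top x)e_i$ is available in $\cQ$.}

As $\alpha\to\infty$, the functions
\[
\gamma_\alpha(z)=\frac12\int\sigma(\alpha(z-c))\,\gamma'(c)\,dc
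\]
converge uniformly to $\gamma$ plus a constant. By Lemma~\ref{lem:isolate} and (S1), $\gamma_\alpha(w_i^\top x)e_i$ is available in $\cP_\alpha$. If (D) fails, the flow of the limit field lies in $\cP_\infty$, as required.

Under (D), choose $g\in G$ with $w_i^\top g^{-1}=\alpha w_i^\top$ and $ge_i\in\R^+e_i$. For $\GL_n^+(\R)$, take $g=\alpha^{-1}I$. For the symplectic group, any $g$ with $ge_i=\alpha e_i$ works, since $w_i$ is proportional to $CWe_i$. For $\SL_n(\R)$, take $\operatorname{diag}(\alpha,1,\dots,1,\alpha^{-1})$ in a basis whose first vector is $e_i$ and whose last coordinate function is $w_i^\top$. By (S2), the fields $\sigma(\alpha w_i^\top x+c)e_i$ are available in $\cP$. So are $\gamma_\alpha(w_i^\top x)e_i$ and their limit.

\smallskip
\textbf{Step 2:} \emph{For every polynomial $p$ and every rank-one matrix $sw^\top\in\mathfrak g$, the field $p(w^\top x)s$ is available in $\cQ$.}

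We use the device of adding a linear term to obtain a monotone function, as in~\cite{TG}. On any compact interval, $p(z)=\gamma(z)-\kappa z$ with $\gamma$ as in Step~1 and $\kappa>0$. The field $-N_ix$ is available because $G\subset\cQ$. Hence $p(w_i^\top x)e_i$ is available for every $p$.

Now push these fields forward by $G$. Rescalings of $s$ and $w$ can be absorbed into $p$, so only the line $\R s$ and the hyperplane $\ker w^\top$ matter. The group $\SL_n(\R)$ is transitive on pairs with the line inside the hyperplane. The symplectic group is transitive on lines, and for $sw^\top$ in its Lie algebra the line determines the hyperplane. For $\GL_n^+(\R)$, choose $i$ with $W_{ii}\ne0$. This gives all transverse pairs, and the remaining pairs follow by taking limits.

\smallskip
\textbf{Step 3:} \emph{Every smooth field $Z$ with $DZ(x)\in\mathfrak g$ for all $x$ is available in $\cQ$.}

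We use the decomposition into shears familiar from~\cite{An}. Polynomials are locally $C^1$ dense and are spanned by powers of linear forms. This proves the claim for $\GL_n^+(\R)$.

In the symplectic case, $Z$ is the Hamiltonian field of a smooth function, and the Hamiltonian field of $(w^\top x)^m$ has the form in Step~2. For $\SL_n(\R)$, the Poincar\'e lemma writes $Z$ as a sum of fields $(\partial_jH)e_i-(\partial_iH)e_j$. When $H=(w^\top x)^m$, this field is $m(w^\top x)^{m-1}s$ with $w^\top s=0$. In each case (S1) gives the claim.

\smallskip
\textbf{Step 4:} \emph{$\cG\subset\cQ$.}

Let $f\in\cG$. After composing with a translation and an element of $G$, we can assume that $f(0)=0$ and $Df(0)=I$. Then $f_t(x)=f(tx)/t$ extends to a smooth isotopy in $\cG$ from the identity to $f$. Its generating field has derivative in $\mathfrak g$, so $f\in\cQ$ by Step~3 and (S3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:continuous}]
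We can assume that $f$ is polynomial. If $G\supset\SL_n(\R)$, apply Theorem~\ref{thm:approx} to the shear $(x,y,z)\mapsto(x,y+f(x),z)$. Inject $x$ as $(x,0,0)$ and read the coordinate $y$.

Otherwise, choose linear Darboux coordinates with positions $(x,y,z)$, where $x\in\R^{n_1}$ and $y\in\R^{n_2}$. Adding the gradient of $y^\top f(x)$ to the momenta is a symplectic diffeomorphism. Inject $x$ with all other coordinates zero, and read the momentum conjugate to $y$. In both cases the gains are absorbed into $\iota$ and $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Clearly (ii) implies (i). By~\eqref{eq:difference}, (i) implies $\overline Sv\supset\R^n\setminus\{0\}$ for every $v\ne0$, which gives (iii). Under (D), a nonmonotone $W$ has $S=G$ and so satisfies (iii).

It remains to show that (iii) implies (ii). Reversing time replaces $\sigma(z)$, $W$, and $S$ by $-\sigma(-z)$, $-W$, and $S^{-1}$. This preserves (ii), (iii), and the separating property of $q$. We can therefore assume that either (D) holds or some $W_{ii}<0$. Fix $X=(x^j)$ and $Y=(y^j)$ in $M_d$.

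\smallskip
\textbf{Claim 1:} \emph{The set reachable from $X$ is dense in $M_d$.}

The group $\cG$ is transitive on $M_d$~\cite{Bo}, so under (D) the claim follows from Theorem~\ref{thm:approx}.

Otherwise, choose $g_m\in S$ with $\alpha_m=\Vert g_m\Vert\to\infty$ and $g_m/\alpha_m\to P\ne0$. Since $\R^+S=\GL_n^+(\R)$, there is $h\in S$ such that the points $Phx^j$ are distinct. By transitivity and the inclusion $\cG\subset\cQ$, there are $c>0$ and $\psi\in\cP_\infty$ for which $(c\psi(Phx^j))_j$ is as close as we wish to any given tuple. Choose $\phi_m\in\cP$ with $\alpha_m^{-1}\phi_m(\alpha_m\,\cdot)\to\psi$. For large $m$, the maps
\[
x\mapsto\frac c{\alpha_m}\,\phi_m(g_mhx)
\]
belong to $\cP$ by Lemma~\ref{lem:dilation}. They converge to $c\psi(Phx)$, which proves the claim.

\smallskip
\textbf{Claim 2:} \emph{The set of tuples that can be steered to $Y$ has nonempty interior.}

Let $F_u$ be the field induced on $M_d\subset\R^{n\times d}$ by the constant input $u$. Let $M^*$ be the open set where the fields $F_u$ span $\R^{n\times d}$.

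Consider a tuple $Z=(z^j)$ such that, for each $i$, the numbers $\zeta_{ij}=w_i^\top z^j$ are distinct. We show that a translate of $Z$ lies in $M^*$. Choose $\ell\in\R^n$ with the numbers $(W\ell)_i/q_i$ distinct, translate $Z$ by $R\ell$, and use the inputs in~\eqref{eq:argument}. As $R\to\infty$, the difference between the fields for the parameters $c$ and $0$ converges to the matrix with $i$th row
\[
\big(\sigma(\zeta_{ij}+c)-\sigma(\zeta_{ij})\big)_{j=1}^d
\]
and all other rows zero.

These rows span $\R^d$ as $c$ varies. Indeed, suppose $\sum_ja_j\sigma(\zeta_{ij}+c)$ is constant in $c$. Differentiating and taking Fourier transforms gives
\[
\widehat{\sigma'}(\xi)\sum_ja_je^{\sqrt{-1}\,\zeta_{ij}\xi}=0.
\]
Since $\widehat{\sigma'}$ is continuous and nonzero at the origin, all $a_j$ vanish. Hence the translate lies in $M^*$ for large $R$.

For generic $g\in G$, the tuple $gY$ has the property required of $Z$, and a positive multiple of $g$ lies in $S^{-1}$. By Lemma~\ref{lem:isolate} for the reversed system, some $Y'\in M^*$ can therefore be steered to $Y$. Choose inputs $u_1,\dots,u_{nd}$ whose fields are independent at $Y'$. Writing $F^t$ for the time-$t$ map of $F$, the map
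\[
(t_1,\dots,t_{nd})\mapsto F_{u_1}^{-t_1}\circ\dots\circ F_{u_{nd}}^{-t_{nd}}(Y')
\]
is continuous and has an invertible derivative at the origin. By Brouwer's theorem, the image of the positive orthant has nonempty interior. All its points can be steered to $Y'$, which proves the claim.

\smallskip
The sets in the two claims intersect, so $X$ can be steered to $Y$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
In (a), $W$ is almost surely fully connected, invertible, and not symmetrizable. It can be cyclic only if $n=3$, and it is then cooperative or competitive. Of the $2^{n(n-1)}$ equally likely sign patterns, $2^{n-1}$ are cooperative and another $2^{n-1}$ are competitive. Corollary~\ref{cor:complete} gives the result.

In (b), $W$ is almost surely nondegenerate. Each of $\lfloor n/2\rfloor$ disjoint pairs satisfies the hypothesis of Lemma~\ref{lem:pair}, independently, with probability $1/4$. Condition (D) fails with probability $2^{1-n}$. The result follows from Theorem~\ref{thm:approx}.
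\end{proof}

\section{Outlook}
A network with frozen weights either preserves a cone or can be programmed by one scalar signal. For the wirings in Corollary~\ref{cor:complete}, the four classical structures account for every nondegenerate network that preserves a cone.

Two questions remain open. The first is to complete the list for sparse networks whose unbalanced rings are all dimerized. The examples in Proposition~\ref{prop:fifth} are bipartite, and we do not know whether this is necessary. The second is quantitative: our inputs are long and large, and it would be useful to relate their size to the accuracy and to the distance from $W$ to the monotone matrices.

\section{Appendix}
We record the two linear facts used in Proposition~\ref{prop:alternative}. Both are consequences of known theory.

\begin{lemma}\longthmtitle{The Lie algebra of a network}\label{lem:lie}
If $W$ is nondegenerate, then $N_1,\dots,N_n$ generate $\mathfrak g$.
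\end{lemma}
\begin{proof}
A nonzero subspace of $\mathbb C^n$ invariant under all $N_i$ contains some $e_i$, because $W$ is invertible. By strong connectivity it contains every $e_j$. The action is thus irreducible.

By~\cite{GQS}, an irreducible complex matrix Lie algebra that contains a rank-one matrix is $\mathfrak{gl}_n$, $\mathfrak{sl}_n$, $\mathfrak{sp}(\Omega)$, or $\mathfrak{sp}(\Omega)+\mathbb CI$, where $\Omega$ is a nondegenerate skew-symmetric matrix. The first two cases are distinguished by the traces $W_{ii}$ of the generators. For $n=2$ there are no other cases, and $\mathfrak{sl}_2$ is the symplectic algebra.

In the last two cases, with $n\ge4$, we have $N_i^\top\Omega+\Omega N_i=\kappa_i\Omega$. Comparing ranks gives $\kappa_i=0$. Then $\Omega e_iw_i^\top$ is symmetric, so $\Omega=W^\top C$ for an invertible diagonal matrix $C$. Skew-symmetry makes the ratios $C_{ii}/C_{jj}$ real along edges, so $C$ can be taken real and $W$ is Hamiltonian. Conversely, if $CW$ is skew-symmetric, then $CWN_i=-C_{ii}w_iw_i^\top$ is symmetric, so $N_i\in\mathfrak{sp}(CW)$.

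In every case the generated algebra is contained in $\mathfrak g$ and has the same dimension.
\end{proof}

The second fact is due to San Martin and Tonelli~\cite{ST}; see~\cite{CCSV} for the formulation with exterior powers. We include a direct proof of the form we need.

\begin{lemma}\longthmtitle{Proper semigroups preserve cones}\label{lem:semigroup}
Let $T\subsetneq\GL_n^+(\R)$ be a connected semigroup that contains $\R^+I$ and has nonempty interior. Then $T$ preserves a nontrivial cone in $\R^n$ and a proper cone in $\Lambda^k\R^n$ for some $1\le k\le n-1$.
\end{lemma}
\begin{proof}
The interior $U$ of $T$ satisfies $TU\cup UT\subset U$. It contains no positive scalar, since otherwise $T$ would contain a neighborhood of $I$ and be the whole group.

By density, $U$ contains a matrix with distinct eigenvalues whose arguments are rational multiples of $\pi$. Some power of it is diagonalizable with positive eigenvalues. Among such elements of $U$, choose $g$ with the fewest distinct eigenvalues; there are at least two. We work in a basis $f_1,\dots,f_n$ in which $g=\operatorname{diag}(\mu_1,\dots,\mu_n)$ with $\mu_1\ge\dots\ge\mu_n$. Equal eigenvalues divide the indices into blocks. Let $k<n$ be the size of the first block, and let $\Delta$ denote the leading $k\times k$ minor. We claim that $\Delta$ does not vanish on $T$.

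Let $\Theta\supset T$ be the set of matrices $h$ such that $g^ahg^b\in U$ for all sufficiently large integers $a,b$. Let $P^-$ and $P^+$ be the identity components of the block lower and block upper triangular groups. Conjugation by $g$ does not increase the modulus of any entry of $p-I$ for $p\in P^-$. Hence $P^-$ has a neighborhood $O$ of $I$ with $gOg^{-1}\subset O$ and $gO\subset U$. Writing $p\in P^-$ as $p_1\cdots p_a$ with $p_j\in O$, we obtain
\[
g^ap=\prod_{j=1}^ag\,\big(g^{a-j}p_jg^{j-a}\big)\in U.
\]
Since $g$ normalizes $P^-$, it follows that $P^-\Theta\subset\Theta$. The transposed argument gives $\Theta P^+\subset\Theta$.

Let $\mathcal W$ be the finite group generated by the signed permutation matrices in $\Theta$. Choose a word $\nu_1\cdots\nu_m=I$ in these generators whose partial products $\omega_0=I$, $\omega_j=\nu_1\cdots\nu_j$ visit all of $\mathcal W$. For large exponents $a_j$,
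\[
g^{a_0}\nu_1g^{a_1}\cdots\nu_mg^{a_m}=\prod_{j=0}^m(\omega_jg\omega_j^{-1})^{a_j}\in U.
\]
Choose the exponents so that each element of $\mathcal W$ receives the same total. The product is then a positive diagonal matrix that is constant on the orbits of $\mathcal W$ in $\{1,\dots,n\}$. These orbits are unions of blocks, since quarter turns within a block belong to $P^-\subset\Theta$. By the minimality of $g$, the orbits are exactly the blocks. Thus every element of $\mathcal W$ is block diagonal.

By the Bruhat decomposition, each $h\in T$ equals $p\nu p'$, where $\nu$ is a signed permutation and $p,p'$ are lower and upper triangular with positive diagonals. Then $\nu\in\Theta$, so $\nu$ is block diagonal and
\[
\Delta(h)=\Delta(p)\Delta(\nu)\Delta(p')\ne0.
\]
This proves the claim, and connectedness gives $\Delta>0$ on $T$.

The closure of $Tf_1$ is an invariant cone. If it were all of $\R^n$, then $Tf_1$ would meet the open set $U^{-1}f_n$. Some $h\in T$ would then satisfy $hf_1=f_n$, and hence $\Delta(h)=0$. The cone is therefore nontrivial.

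Finally, put $\xi=f_1\wedge\dots\wedge f_k$, let $\xi^*$ be the corresponding coordinate function on $\Lambda^k\R^n$, and let $\cK$ be the closed convex cone generated by $T\xi$. The vectors $U\xi$ span $\Lambda^k\R^n$, because a polynomial that vanishes on $U$ vanishes identically. Thus $\cK$ has nonempty interior. For the same reason, the functionals $\xi^*\circ\Lambda^kh$, $h\in U$, span the dual space. They are nonnegative on $\cK$ because $\Delta>0$ on $T$, so $\cK$ contains no line.
\end{proof}

\end{document}
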